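# The Limits of Peeling for Rounding Load Vectors in Densest Subgraph and Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rounding step of iterative algorithms for the densest subgraph problem (DSG) and for dense decomposition. The input is a fractional orientation of an $n$-vertex, $m$-edge graph whose load vector is within Euclidean distance $\epsilon$ of the optimal one. Harb, Quanrud and Chekuri [1] showed that fractional peeling rounds it with additive error $\epsilon(\sqrt n+1)$. They left open whether the factor $\sqrt n$ can be reduced.

We show that $\sqrt n$ is tight for their rule, and that the right exponent for local peeling is $1/6$. Consider any deterministic rule that makes one peeling pass and chooses vertices from their anonymous constant-radius neighborhoods. For some $\epsilon$ and some connected graph of maximum degree 5, its error for DSG is $\Omega(\epsilon n^{1/6})$. For randomized rules the bound is $\Omega(\epsilon n^{1/6}/\log n)$. A damped form of fractional peeling runs in $O(m+n\log n)$ time and achieves error $O(\epsilon n^{1/6})$ for DSG and $O(\epsilon n^{1/6}\log^{1/3}n)$ for the whole decomposition.

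The barrier is specific to this setting. A randomized near-linear time rounding that does not peel has error $O(\epsilon)$ for DSG. Fractional peeling itself has error at most $2\epsilon$ under the stronger hypothesis that the objective value is within $\epsilon^2$ of optimal.

## 1. Introduction

The densest subgraph problem (DSG) asks, for a graph $G=(V,E)$, for a nonempty set $T\subseteq V$ of maximum density $\rho(T)=|E(T)|/|T|$. We write $\lambda^*$ for the optimum. The problem can be solved by maximum flow [2] or linear programming [3]. On large graphs it is common to use iterative methods instead, such as Greedy++ [4, 5], Frank-Wolfe [6], FISTA [1] and coordinate descent [7]. The last three split each edge fractionally between its endpoints and try to balance the resulting vertex loads. Their output must then be rounded to a vertex set.

**Dense subgraph decomposition.** Every graph has a canonical partition into parts of decreasing density [8, 9]. The first part is the maximal densest set. Each later part is the maximal densest set of remaining vertices, where edges to earlier parts are also counted. Let $\lambda_u$ be the density of the part containing $u$. Then $\lambda$ is the load vector of minimum Euclidean norm. A load vector $b$ with $\|b-\lambda\|\le\epsilon$ is called an *$\epsilon$-load vector*.

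**Rounding.** Harb, Quanrud and Chekuri [1] introduced *fractional peeling*. It repeatedly deletes a vertex of least load and relieves each neighbor of its share of the deleted edge. Their Theorem 5.6 rounds an $\epsilon$-load vector to a decomposition with additive error $\epsilon(\sqrt n+1)$ in $\tilde O(mn)$ time. Their conclusion singles out the reduction of $\sqrt n$ as an important problem. Nguyen and Ene [7] use the same guarantee, and we know of no later improvement.

Other rounding results use different hypotheses. Harb, Yassin and Chekuri [10] obtain error $2\epsilon$ for DSG when the *duality gap* is at most $\epsilon^2$. Sorting by load works for approximately locally optimal orientations [11]. Bui, Nguyen and Vu [12] repair a predicted vertex set. One can also discard the fractional solution and start again. This takes $\tilde O(m/\eta)$ time for relative error $\eta$ [5], or $m^{1+o(1)}$ time for an exact answer through convex-cost flow [1, 13].

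Our goal is to determine how far Theorem 5.6 of [1] can be improved by a better analysis, by a better peeling rule, or by abandoning peeling.

*Notation:* We write $n=|V|$, $m=|E|$, and $y(T)=\sum_{u\in T}y_u$ for $y\in\mathbb R^V$. Norms are Euclidean unless marked otherwise, and $\epsilon>0$. Running times count operations on real numbers. A rounding procedure has *loss* $\alpha(n)$ if its additive error is at most $\alpha(n)\epsilon$ for every $\epsilon$ and every orientation that induces an $\epsilon$-load vector.

## 2. Technical Contributions

**A lower bound for all local peeling rules:** Our main result is Theorem 4.2. Every deterministic one-pass rule that sees anonymous neighborhoods of radius $r$ has loss $\Omega(n^{1/6}/r^{2/3})$, even with unlimited computation. For randomized rules we prove the same bound divided by $\log n$. We also show that fractional peeling has loss $\Omega(\sqrt n)$, so the analysis in [1] is tight.

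**Damped peeling:** The exponent $1/6$ is attained by a small change to fractional peeling. When a vertex is deleted, each neighbor is relieved of only about an $n^{-2/3}$ fraction of its share. This improves both the error and the running time in Theorem 5.6 of [1].

**Two ways around the barrier:** Rounding by arc sampling has constant loss for DSG and takes near-linear time. Separately, fractional peeling loses only a constant when accuracy is measured by the objective value. Hence FISTA needs only $O(\sqrt{m\Delta}/\eta)$ iterations to give an $\eta$-approximate decomposition, where $\Delta$ is the maximum degree. The bound from [1] is $O(\sqrt{mn\Delta}/\eta)$.

| Rounding of an $\epsilon$-load vector | Problem | Lower bound on loss | Upper bound on loss |
|---|---|---|---|
| Fractional peeling | both | $\Omega(\sqrt n)$ | $\sqrt n+1$ [1] |
| Best deterministic $O(1)$-local rule | DSG | $\Omega(n^{1/6})$ | $O(n^{1/6})$ |
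| Best deterministic $O(1)$-local rule | decomposition | $\Omega(n^{1/6})$ | $O(n^{1/6}\log^{1/3}n)$ |
| Best randomized $O(1)$-local rule | DSG | $\Omega(n^{1/6}/\log n)$ | $O(n^{1/6})$ |
| Arc sampling (randomized) | DSG | | $O(1)$ |

All proofs are in the appendix.

## 3. Load Vectors and Peeling Rules

An *orientation* $x$ gives the endpoints of each edge $\{u,v\}$ nonnegative *shares* with $x_{uv}+x_{vu}=1$. The load of $u$ is $b_u=\sum_v x_{uv}$. Write $x(u,T)=\sum_{v\in T}x_{uv}$ and $c(T)=\sum_{u\in T}x(u,V\setminus T)$. Then

$$|E(T)|=b(T)-c(T).\tag{3.1}$$

Let $U_t=\{u:\lambda_u\ge t\}$. We use two standard facts [8, 6, 1].

- For every $T$ we have $|E(T)|\le\lambda(T)$, with equality when $T=U_t$.
- If $x_{uv}=0$ whenever $b_u>b_v$, then $b=\lambda$. We call this the *optimality condition*.

For an $\epsilon$-load vector, the first fact and Cauchy-Schwarz give

$$c(U_t)=b(U_t)-\lambda(U_t)\le\epsilon\sqrt{|U_t|}.\tag{3.2}$$

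For a partition $T_1,T_2,\dots$ of $V$, put $A_j=T_1\cup\dots\cup T_j$. The density of the part $T_j$ is $(|E(A_j)|-|E(A_{j-1})|)/|T_j|$. As in [1], the partition is an *$\eta$-approximate dense decomposition* if each vertex $u$ lies in a part of density at least $\lambda_u-\eta$. We also require the densities of the parts to be nonincreasing. Then $\rho(T_1)\ge\lambda^*-\eta$, so lower bounds for DSG apply to decompositions.

### 3.1. Local peeling rules

A peeling pass deletes the vertices one at a time. Its *chain* is the sequence of remaining sets, from $V$ down to $\emptyset$. The output must be a chain set, or a partition in which every $A_j$ is a chain set.

Fix $r\ge1$. The *view* of a vertex $v$ is the rooted isomorphism type of the subgraph of $G$ induced by the vertices within distance $r$ of $v$. Edges are labeled with their shares. Vertices are labeled with their degree, their load and, if already deleted, their deletion time. Vertex names do not appear inside a view.

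An *$r$-local peeling rule* knows $n$, $m$ and $\epsilon$. Before each deletion it receives the name and current view of every vertex. It chooses the next vertex as an arbitrary, possibly random, function of all it has seen. The model is in the spirit of priority algorithms [14].

Sorting by load, Greedy, fractional peeling, and a pass of Greedy++ started from $b$ are all 1-local. Running $s$ projected gradient steps before any of these gives an $O(s)$-local rule.

## 4. Lower Bounds for Peeling

Both constructions use the same *gadget*. Let $k\ge2$ and $\ell=2k+1$. The vertices are the residues $-k,\dots,k$ modulo $\ell$, and two are adjacent if they differ by 1 or 2. The gadget is 4-regular. Vertex $0$ is its *root*. The vertices $\pm(k+1-j)$ have *depth* $j$, for $1\le j\le k+1$. The *seam* consists of the edges $\{k,-k\}$, $\{k-1,-k\}$ and $\{k,-k+1\}$.

A *profile* is a function $\phi:\{0,\dots,k\}\to[0,1/2]$ with $\phi(0)=0$. It orients the gadget as follows. On each side of the root, the vertex of depth $j\le k$ takes share $1/2+\phi(j)$ of its edge to the next vertex toward the root. All other edges are split evenly.

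A vertex of depth $j\le k$ then has load $2+\phi(j)-\phi(j-1)$, and the root receives $2-2\phi(k)$. In particular, suppose $\phi(j)=aj$ and the root also takes share $\ell a$ of one outside edge. Then every vertex of the gadget has load $2+a$.

In that case the error is spread over $\ell$ vertices, but deleting the outside neighbor lowers the load of the root by the full $\ell a$. This can start a cascade.

**Theorem 4.1.** *For infinitely many $n$ there is a connected simple graph of maximum degree 5 with an orientation inducing an $\epsilon$-load vector, $\epsilon=\Theta(n^{-1/2})$, on which fractional peeling has error at least $1/3>\epsilon\sqrt n/8$.*

**Theorem 4.2.** *There is a constant $c_0>0$ such that the following hold for every $r\ge1$ and infinitely many $n$.*

1. *For every deterministic $r$-local rule there are $\epsilon>0$, a connected simple $n$-vertex graph of maximum degree 5, and an orientation inducing an $\epsilon$-load vector, on which every nonempty chain set has density at most $\lambda^*-c_0\,\epsilon\, n^{1/6}/r^{2/3}$.*
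2. *For every randomized $r$-local rule there is such an instance on which, with probability at least $0.99$, every nonempty chain set has density at most $\lambda^*-c_0\,\epsilon\, n^{1/6}/(r^{2/3}\log n)$.*

The hard graph is a sequence of blocks of slowly decreasing density. To reach a good set, a rule must clear away some block and keep the one above it. A few gadgets that appear to belong to the lower block really belong to the upper one. Deleting any of them spoils the upper block, and the same problem then arises one level higher.

### 4.1. The construction

Let $k=8r+8$, $\ell=2k+1$ and $L=\ell+1$. Let $h\ge113$ be odd, and let $1\le q\le h$ be an integer. For $0\le i\le h$ put

$$N_i=h^2+2i,\qquad a_i=\frac1{2LN_i},\qquad e_i=\begin{cases}h&i\in\{0,h\},\\1&\text{otherwise.}\end{cases}$$

**Cores.** The *core* of block $W_i$ is a cycle on $2e_iN_i$ vertices with $e_i$ chords. Divide the cycle into $2e_i$ paths of $N_i$ vertices each. The chords join the midpoints of opposite paths.

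Split all core edges evenly, and then let each midpoint spread its extra $1/2$ uniformly along its path. Each share changes by less than $1/4$. Every core vertex now receives $1+1/(2N_i)=1+La_i$ from core edges.

**Gadgets.** Join each core vertex by a *port edge* to the root of its own gadget, and give the root share $\ell a_i$. The block $W_i$ consists of the core and these gadgets. Core vertices have load $2+a_i$.

An *ordinary* gadget has profile $a_ij$, so its vertices also have load $2+a_i$. For $i<h$, fix $q$ gadgets of $W_i$ to be *disguised*, and let the rest be ordinary. All gadgets of $W_h$ are ordinary. A disguised gadget has profile

$$\phi(j)=a_{i+1}j+2(a_i-a_{i+1})\max\{0,\,j-k/2\}.$$

Since $\phi(k)=a_ik$, its root has load $2+a_i$. Its other loads are $2+a_i\pm(a_i-a_{i+1})$. At depths up to $k/2$ it is identical to an ordinary gadget of $W_{i+1}$.

**Splicing.** A *placement* $\omega=(\omega_1,\dots,\omega_h)$ chooses, for each $i\ge1$, a list $\omega_i$ of $q$ distinct ordinary gadgets of $W_i$. These are the *traps*. Pair them in order with the disguised gadgets of $W_{i-1}$.

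In each pair, reroute the two seams so that the positive side of each gadget is joined to the negative side of the other. The seam edges remain evenly split. The pair becomes a *double gadget*, which is the square of a $2\ell$-cycle. No degree or load changes. This use of a two-fold cover to defeat local views goes back to Angluin [15]. For the analysis we also allow $\omega_i=\bot$, meaning that the splices between $W_{i-1}$ and $W_i$ are omitted.

Every placement gives a connected simple graph of maximum degree 5. We have $|W_i|=2e_iN_iL=e_i/a_i$, and

$$2Lh^3\le n\le7Lh^3,\qquad \delta:=a_0-a_1=\max_i\,(a_i-a_{i+1})\le\frac1{Lh^4}.\tag{4.1}$$

**Lemma 4.3.** *For every placement, $\|b-\lambda\|\le3q/\sqrt{Lh^7}$ and $\lambda^*>2+a_1$.*

**Lemma 4.4.** *Fix $\omega_j$ for $j\ne i$, possibly equal to $\bot$. After any sequence of deletions that avoids the double gadgets created by $\omega_i$, every vertex has the same view as it would have with $\omega_i=\bot$.*

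A gadget is *touched* once one of its vertices is deleted. A run is *trapped at $i$* if, whenever at least half of the ordinary gadgets of $W_i$ are touched, some double gadget created by $\omega_i$ is touched.

**Lemma 4.5.** *If a run is trapped at every $i\in\{1,\dots,h\}$, then every nonempty chain set has density at most $\lambda^*-1/(8n)$.*

Appendix A.1 proves these lemmas and both theorems.

## 5. Damped Peeling

Let $\theta:\{1,\dots,n\}\to(0,1]$ be nonincreasing. The *key* of $u$ in a set $T\ni u$ is

$$\kappa_T(u)=b_u-\theta(|T|)\,x(u,V\setminus T).$$

**Algorithm 1** Damped peeling

1. Start with $T=V$. While $T\ne\emptyset$, delete a vertex that minimizes $\kappa_T$.
2. Set $A_0=\emptyset$. Until $V$ is reached, let $A_j$ be the largest chain set $A\supsetneq A_{j-1}$ that maximizes $(|E(A)|-|E(A_{j-1})|)/|A\setminus A_{j-1}|$.
3. Return the parts $T_j=A_j\setminus A_{j-1}$.

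Step 1 is a 1-local rule, and $\theta\equiv1$ gives fractional peeling. Step 2 computes an upper convex hull in linear time, as Tatti and Gionis [9] do for the Greedy order. The part $T_1$ is a densest chain set. We first record the standard property of peeling with monotone keys [16].

**Lemma 5.1.** *If $U\neq\emptyset$ and $\kappa_U(u)\ge t$ for all $u\in U$, then some chain set $C\supseteq U$ has $\kappa_C(u)\ge t$ for all $u\in C$.*

Damping balances two effects. A small $\theta$ keeps chain sets close to the level sets $U_t$. A large $\theta$ quickly removes vertices that have lost much of their load. The next lemma quantifies both.

Let $J_u$ be the closed interval with endpoints $b_u$ and $\lambda_u$. Given $w>0$, call $u$ *far* if $|J_u|>w$. A *window* is an interval $[s-3w,s)$. It is *clean* if it meets no $J_u$ with $u$ far.

**Lemma 5.2.** *Let $b$ be an $\epsilon$-load vector.*

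1. *In any family of disjoint windows, at most $3\epsilon^2/w^2$ are not clean.*
2. *Suppose $[s-3w,s)$ is clean, $U_s\ne\emptyset$, and $\theta(|U_s|)\,c(U_s)\le w$. Then some chain set $C$ satisfies $U_s\subseteq C\subseteq U_{s-3w}$ and*

$$|E(C)|\ge\lambda(C)-\frac{4w}{\theta(|C|)}\,|C\setminus U_s|.$$

**Theorem 5.3.** *Let $n\ge3$ and let $x$ induce an $\epsilon$-load vector.*

1. *With $\theta(j)=2^{-\frac23\lceil\log_2j\rceil}$, Algorithm 1 returns $T_1$ with $\rho(T_1)\ge\lambda^*-O(\epsilon n^{1/6})$.*
2. *With $\theta\equiv(n^2\ln n)^{-1/3}$, it returns a $22\,\epsilon\,n^{1/6}\ln^{1/3}n$-approximate dense decomposition.*

*In both cases it runs in $O(m+n\log n)$ time and does not need to know $\epsilon$.*

The proofs are in Appendix A.2.

## 6. Avoiding the Lower Bound

### 6.1. Using the objective value

**Theorem 6.1.** *If $\|b\|^2-\|\lambda\|^2\le\epsilon^2$, then Algorithm 1 with $\theta\equiv1$ returns a $2\epsilon$-approximate dense decomposition.*

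After $j$ iterations, FISTA satisfies $\|b\|^2-\|\lambda\|^2\le8\Delta m/j^2$ [1, Lemma 5.4]. This gives the iteration bound stated in Section 2. The extra $\sqrt n$ in the earlier bound comes from passing from the objective value to the distance before rounding.

### 6.2. Rounding by arc sampling

We return to $\epsilon$-load vectors. In a digraph on $V$, let $\mathrm{cl}(R)$ be the set of vertices reachable from $R$, including $R$. Call $U$ *closed* if $\mathrm{cl}(U)=U$.

The idea is to sample arcs so sparsely that a level set $U_t$ is closed with constant probability. We then look for a closed set near $\{u:b_u\ge t\}$. There are few such sets, so none of them is likely to have a large cut in $x$. Sampling with a union bound over a restricted family of directed cuts also underlies the partial sparsification of Cen et al. [17].

**Lemma 6.2.** *Given a digraph on $V$ with $O(m)$ arcs, positive weights $p$, and $B\subseteq V$, one can find $R\subseteq B$ in $O((m+n)\log n)$ time such that every closed set $U$ satisfies*

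$$\max\{p(B\setminus R),\ p(\mathrm{cl}(R)\setminus B)\}\le p(U\triangle B).$$

**Lemma 6.3.** *Fix $B$, $p$ and $\tau>0$, and let $Z=\sum_{u\in B}e^{-p_u}$. Sample each arc $(u,v)$ independently with probability $1-e^{-x_{uv}/\tau}$. With probability at least $1-e^{-2}$, every $R\subseteq B$ satisfies*

$$c(\mathrm{cl}(R))\le2\tau\big(|\mathrm{cl}(R)\setminus R|+p(B\setminus R)+Z+2\big).$$

**Algorithm 2** Rounding by arc sampling

1. Let $b_{\max}=\max_ub_u$. Choose $t$ uniformly from $[b_{\max}-208\epsilon,\,b_{\max}]$, and let $B=\{u:b_u\ge t\}$.
2. For each $\sigma\in\{2\epsilon,\epsilon,\epsilon/2,\dots\}$ with $\sigma\ge\epsilon/n$, set $\tau=2\sigma|B|$ and $p_u=1+|b_u-t|/\sigma$. Sample arcs as in Lemma 6.3, find $R$ by Lemma 6.2, and record $\mathrm{cl}(R)$.
3. Return the densest among $V$ and the nonempty recorded sets.

**Theorem 6.4.** *Given $\epsilon$ and an orientation inducing an $\epsilon$-load vector, the best of six independent runs of Algorithm 2 has density at least $\lambda^*-237\epsilon$ with probability at least $1/2$. The total time is $O((m+n)\log^2n)$.*

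The proofs are in Appendix A.3.

**Conclusion.** For DSG, fractional peeling has loss $\Theta(\sqrt n)$, the best deterministic constant-radius peeling rule has loss $\Theta(n^{1/6})$, and constant loss is possible in randomized near-linear time. Some limitations remain. Theorem 4.2 covers a single pass, and it bounds the worst ratio of error to $\epsilon$. For fixed $r$ its instances have $\epsilon=\tilde\Theta(n^{-7/6})$. Uniform edge weights rescale them to any $\epsilon$, but we have not determined the best error for every pair $(n,\epsilon)$ in unweighted graphs. Logarithmic gaps remain for randomized rules and for decompositions, and we do not know whether Theorem 6.4 extends to decompositions. We have not tested the algorithms experimentally.

# Appendix

### A.1. Proofs for Section 4

*Proof of* Theorem 4.1. Take any $k\ge2$, and let $\ell=2k+1$ and $a=3/(4\ell)$. The graph has $n=5\ell$ vertices in three pieces:

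- a gadget $S$ with profile $aj$;
- a connected cubic graph $D$ on $2\ell$ vertices, with all edges split evenly;
- a cycle $Y$ made of two paths of $\ell$ vertices, with midpoints $y$ and $y'$.

Join $y$ to the root, which takes share $3/4$. Join $y'$ to a vertex of $D$, and give the whole edge to $y'$. Starting from an even split of $Y$, spread the extra loads $1/4$ and $1$ uniformly along the two paths. Each share changes by less than $1/2$. The loads are $2+a$ on $S$, $3/2$ on $D$, and $1+1/(4\ell)$ and $1+1/\ell$ on the two paths.

Now consider instead splitting $S$ evenly and spreading both joining edges entirely over $Y$. This orientation satisfies the optimality condition. So $\lambda$ equals $2$ on $S$, $3/2$ on $D$, and $1+1/\ell$ on $Y$. Hence $\epsilon:=\|b-\lambda\|=a\sqrt{2\ell}$, and $\epsilon\sqrt n=\frac34\sqrt{10}<8/3$.

Fractional peeling deletes all of $Y$ first, because its loads are at most $6/5$ while all other loads stay above $5/4$. The root then has load $5/4+a<3/2$ and is deleted next.

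The loads in $D$ remain $3/2$ until a vertex of $D$ is deleted. Consider a remaining vertex of $S$ of maximum depth $j$. If $j\ge2$, its load is at most $2+a-(1/2+aj)<3/2$. If $j=1$, it has lost the neighbors of depths 2 and 3 on its side, and its load is at most 1. So all of $S$ is deleted before any of $D$.

Every chain set $T$ therefore contains $D$ or is contained in $D$. In both cases $|E(T)|\le\lambda(T)\le\frac53|T|$, whereas $\lambda^*=2$. The chain set $S\cup D$ attains $5/3$, and sets that avoid $S$ have density at most $3/2$. So the returned set meets $S$, and any decomposition that begins with it also has error at least $1/3$. ∎

*Proof of* Lemma 4.3. We use the following observation. In a connected subgraph whose shares are all at least $\beta$, any zero-sum change of loads with $\ell_1$-norm at most $2\beta$ can be realized by changing shares. Indeed, routing the change along a spanning tree moves at most $\beta$ over each edge.

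Let $S_i$ be $W_i$ with its own traps removed and the traps of $W_{i+1}$ added. Then $|S_0|=|W_0|+q\ell$ and $|S_h|=|W_h|-q\ell$, and $|S_i|=|W_i|$ otherwise. Put $a_i^*=e_i/|S_i|$. Thus $a_i^*=a_i$ for $0<i<h$, and

$$1/a_0^*=1/a_0+q\ell/h,\qquad 1/a_h^*=1/a_h-q\ell/h.$$

Consecutive values of $1/a_i$ differ by $4L>q\ell/h$. Hence $a_0>a_0^*>a_1^*>\dots>a_h^*$.

We claim that $\lambda=2+a_i^*$ on $S_i$. We prove this by building an orientation with these loads that satisfies the optimality condition.

The only edges between different sets $S_i$ are the port edges of traps. Give each one entirely to its core endpoint, which is the endpoint of smaller intended load.

Removing the core from $S_i$ leaves single and double gadgets, each attached to that core by one port edge. For such a piece with $s$ vertices, give its root share $sa_i^*\le1/h^2$ of this edge. Split the piece evenly and spread this share uniformly, using the observation. All its vertices now have load $2+a_i^*$.

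Keep the shares of $x$ on core edges. A core vertex whose piece has $s\in\{0,\ell,2\ell\}$ vertices now has load $2+La_i-sa_i^*$, where $s=0$ means that its gadget is a trap. Its deviation from $2+a_i^*$ is

$$L(a_i-a_i^*)+(\ell-s)a_i^*.$$

The set $S_i$ is charged exactly $2|S_i|+e_i$ edges, so these deviations sum to zero. At most $2q$ core vertices have $s\ne\ell$. Also $|W_i|\,|a_i-a_i^*|=\big||S_i|-|W_i|\big|\,a_i^*\le q\ell a_i^*$. So the deviations have $\ell_1$-norm at most $3q\ell a_i^*\le3q/(2h^2)<1/2$. Core shares are at least $1/4$, so the observation removes the deviations. This proves the claim, and $\lambda^*=2+a_0^*>2+a_1$.

Let $z$ be the vector equal to $2+a_i$ on $S_i$. It differs from $b$ only on the $2hq\ell$ vertices of double gadgets, and there by at most $\delta$. By (4.1), $\|b-z\|^2\le2q/(Lh^7)$. It differs from $\lambda$ only on $S_0$ and $S_h$, each of which has at least $Lh^3$ vertices. Therefore

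$$\|z-\lambda\|^2=\sum_{i\in\{0,h\}}\frac{(q\ell a_i)^2}{|S_i|}\le\frac{q^2}{2Lh^7}.$$

The triangle inequality completes the proof. ∎

*Proof of* Lemma 4.4. Splicing changes only edges whose endpoints have depth at most 2. Depth changes by at most 2 along a gadget edge, and port edges end at depth $k+1$. So the view of $v$ is unchanged unless $v$ has depth at most $2r+2$ in a pair spliced by $\omega_i$.

In that case the ball around $v$ lies among the vertices of the pair of depth at most $4r+2<k/2$. With or without the splice, the vertices of the pair of depth at most $k/2$ induce two squares of paths. All four of these graphs carry identical labels: degree 4, load $2+a_i$, shares from the profile $a_ij$, and no deletions. The vertex $v$ has the same position in its path in both cases, so its views agree. ∎

*Proof of* Lemma 4.5. All loads are at most $\bar b:=2+a_0+\delta$. By Lemma 4.3 and (4.1),

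$$\bar b\le\lambda^*+2\delta\le\lambda^*+\frac{14}{hn}\le\lambda^*+\frac1{8n}.$$

Let $T$ be a nonempty chain set. If $c(T)\ge1/4$, then (3.1) gives $\rho(T)\le\bar b-1/(4n)$ and we are done.

Assume $c(T)<1/4$. Then $u\in T$ and $x_{uv}\ge1/4$ imply $v\in T$. All shares within cores and within single or double gadgets are at least $1/4$. So is the core's share of each port edge. This gives the following property.

$(*)$ If $T$ meets the core of $W_i$, then it contains $W_i$ and every double gadget attached to that core.

Suppose $T$ meets the core of $W_h$. Then it contains $W_h$, where all loads are $2+a_h$. Since $(a_0-a_h)|W_h|=hN_h/N_0-h=2$, we get $b(T)\le\bar b|T|-2$. Hence $\rho(T)\le\bar b-2/n$, which suffices.

Otherwise $T$ misses the core of $W_h$. We show by downward induction that it misses every core. Suppose it misses the core of $W_i$, where $i\ge1$. The port edge of each untouched gadget of $W_i$ contributes $\ell a_i\ge1/(3N_i)$ to $c(T)$. So fewer than $3N_i/4$ of these gadgets are untouched.

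The block has at least $2N_i-q\ge3N_i/2$ ordinary gadgets, so at least half of them are touched. Since the run is trapped at $i$, some double gadget attached to the core of $W_{i-1}$ is not contained in $T$. By $(*)$, the set $T$ misses that core.

Thus $T$ induces a graph of maximum degree at most 4, and $\rho(T)\le2<\lambda^*-a_1$. Finally, $a_1=1/|W_1|\ge1/n$. ∎

*Proof of* Theorem 4.2. In all runs below the rule is given $\epsilon=3q/\sqrt{Lh^7}$. The values $n$ and $m$ do not depend on $\omega$.

(1) Let $q=1$. We build the placement while the rule runs, starting with every $\omega_i=\bot$. Consider the first time the rule selects a vertex in an ordinary gadget of $W_i$ or in the disguised gadget of $W_{i-1}$. In the first case, make that ordinary gadget the trap $\omega_i$. In the second case, choose $\omega_i$ arbitrarily.

By Lemma 4.4 this changes no view that the rule has seen. So the run so far, including the current selection, is also its run on the new graph. Every vertex is eventually selected, so we end with a placement on which the run is trapped at every $i$.

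(2) Let $q=\lceil2\log_2h\rceil$, and choose the lists $\omega_i$ independently and uniformly. Fix $i$, the random bits of the rule, and all $\omega_j$ with $j\ne i$. Consider the reference run with $\omega_i=\bot$. Let $F$ be the first half, rounded up, of the ordinary gadgets of $W_i$ in the order in which this run touches them.

The set $F$ is independent of $\omega_i$, so it contains a trap with probability at least $1-2^{-q}$. By Lemma 4.4, the real run agrees with the reference run up to and including its first deletion in a double gadget created by $\omega_i$. If $F$ contains a trap, this deletion comes no later than the moment at which half of the ordinary gadgets are touched. The real run is then trapped at $i$.

By a union bound, the run is trapped at every $i$ with probability at least $1-h2^{-q}\ge1-1/h>0.99$. By averaging, some fixed placement achieves this probability over the random bits alone.

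In both cases Lemmas 4.3 and 4.5 show that $b$ is an $\epsilon$-load vector and that the error is at least $1/(8n)$. By (4.1) and $L=\Theta(r)$,

$$\frac{1}{8n\epsilon}\ge\frac{\sqrt{h/L}}{168\,q}=\Omega\!\left(\frac{n^{1/6}}{q\,r^{2/3}}\right).$$

Letting $h$ range over the odd integers from 113 upward gives infinitely many $n$. ∎

### A.2. Proofs for Section 5

*Proof of* Lemma 5.1. Let $v$ be the first vertex of $U$ to be deleted, and let $C\supseteq U$ be the remaining set just before its deletion. Since $\theta$ is nonincreasing, $\kappa_C(v)\ge\kappa_U(v)\ge t$. The vertex $v$ has the minimum key in $C$. ∎

*Proof of* Lemma 5.2. (1) For a far vertex $u$, the interval $J_u$ meets at most $2+|J_u|/(3w)\le3|J_u|^2/w^2$ disjoint windows. Sum over $u$.

(2) Every $u\in U_s$ has $b_u\ge s-w$, since otherwise $u$ is far and $s-w\in J_u$. Hence

$$\kappa_{U_s}(u)\ge s-w-\theta(|U_s|)\,c(U_s)\ge s-2w.$$

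Lemma 5.1 gives a chain set $C\supseteq U_s$ in which all keys are at least $s-2w$. Each $u\in C$ has $b_u\ge s-2w$. Then $\lambda_u\ge s-3w$, since otherwise $u$ is far and $s-2w\in J_u$. So $C\subseteq U_{s-3w}$.

Let $u\in C\setminus U_s$, and write $\theta=\theta(|C|)$. The value $\lambda_u$ lies in the window, so $u$ is not far and $\lambda_u-w\le b_u\le s+w$. The bound on its key gives $x(u,V\setminus C)\le3w/\theta$. As $\theta\le1$, it follows that $x(u,C)\ge\lambda_u-4w/\theta$. Therefore

$$|E(C)|\ge|E(U_s)|+\sum_{u\in C\setminus U_s}x(u,C)\ge\lambda(C)-\frac{4w}{\theta}|C\setminus U_s|.\qquad∎$$

We also use the following consequence of Step 2 of Algorithm 1. Let $A$ be the union of the parts that precede the part of $v$. Every chain set $C\ni v$ strictly contains $A$, and

$$\text{density of the part of }v\ \ge\ \frac{|E(C)|-|E(A)|}{|C\setminus A|}.\tag{A.1}$$

The densities of the parts are the slopes of a concave hull, so they are nonincreasing.

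*Proof of* Theorem 5.3. We maintain the keys in a Fibonacci heap. In (1), the value of $\theta$ changes only when $|T|$ reaches a power of two, and rebuilding the heap at those times costs $O(n)$ in total. This gives the running time.

(1) Here $(2j)^{-2/3}\le\theta(j)\le j^{-2/3}$. For the analysis, start with $s=\lambda^*$ and define

$$N=|U_s|,\qquad w=\epsilon N^{-1/6},\qquad M=\lceil4N^{1/3}\rceil,\qquad s'=s-3wM.$$

Note that $s'\ge s-15\epsilon N^{1/6}$. If $|U_{s'}|>2N$, replace $s$ by $s'$ and repeat. Since $N$ more than doubles each time, the process stops, and the decrements are bounded by a geometric series. At the end, $s'\ge\lambda^*-O(\epsilon n^{1/6})$ and $|U_{s'}|\le2N$.

Divide $[s',s)$ into $M$ windows. By Lemma 5.2(1), at least $N^{1/3}$ of them are clean. At most $N$ vertices have $\lambda_u\in[s',s)$. So some clean window $[t-3w,t)$ contains $\lambda_u$ for at most $N^{2/3}$ vertices.

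By (3.2), $\theta(|U_t|)\,c(U_t)\le\epsilon|U_t|^{-1/6}\le w$. Lemma 5.2(2) gives a chain set $C$ with $N\le|C|\le2N$ and

$$\rho(C)\ge s'-\frac{4w\,(4N)^{2/3}N^{2/3}}{N}\ge s'-11\epsilon N^{1/6}.$$

(2) Put $\Gamma=\epsilon n^{1/6}\ln^{1/3}n$, $w=\theta\epsilon\sqrt n$, and $Q=\epsilon^2/w^2=n^{1/3}\ln^{2/3}n\ge1$. Then

$$wQ=\Gamma,\qquad \frac{w\ln n}{\theta Q}=\Gamma.$$

Fix a vertex $v$, and let $A$ be as in (A.1). Consider the $M=\lceil4Q\rceil+1\le6Q$ consecutive windows just below $\lambda_v$. By Lemma 5.2(1), the number $g$ of clean ones is at least $Q+1$. Let their upper endpoints be $s_1>\dots>s_g$.

By (3.2), Lemma 5.2(2) applies to each clean window. It gives chain sets $C_1,\dots,C_g$ with

$$v\in U_{s_1}\subseteq C_1\subseteq U_{s_2}\subseteq C_2\subseteq\dots\subseteq C_g\subseteq U_{\lambda_v-18\Gamma}.$$

We choose among them by region growing, as in [18]. Let $y_j=|C_j\setminus A|\ge1$. Since $\sum_{j=2}^g(1-y_{j-1}/y_j)\le\ln(y_g/y_1)\le\ln n$, some $j\ge2$ satisfies

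$$|C_j\setminus U_{s_j}|\le y_j-y_{j-1}\le\frac{y_j\ln n}{Q}.$$

Using $|E(A)|\le\lambda(A)$, we obtain

$$\frac{|E(C_j)|-|E(A)|}{y_j}\ge\frac{\lambda(C_j\setminus A)}{y_j}-\frac{4w\ln n}{\theta Q}\ge\lambda_v-22\Gamma.$$

Now apply (A.1). ∎

### A.3. Proofs for Section 6

*Proof of* Theorem 6.1. Let $d=\|b-\lambda\|$. By the equality in (3.2),

$$\epsilon^2\ge\|b\|^2-\|\lambda\|^2=d^2+2\sum_u\lambda_u(b_u-\lambda_u)=d^2+2\int_0^\infty c(U_s)\,ds.$$

In particular $d\le\epsilon$. Also $c(U_s)=0$ for $s\le0$. So for each vertex $v$ there is an $s\in[\lambda_v-\epsilon,\lambda_v]$ with $c(U_s)\le(\epsilon^2-d^2)/(2\epsilon)\le\epsilon-d$.

Every key in $U_s$ is at least $s-d-c(U_s)\ge\lambda_v-2\epsilon$. By Lemma 5.1, some chain set $C\ni v$ has $x(u,C)=\kappa_C(u)\ge\lambda_v-2\epsilon$ for all $u\in C$. For $A\subseteq C$ we have $|E(C)|-|E(A)|\ge\sum_{u\in C\setminus A}x(u,C)$. The result follows from (A.1). ∎

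*Proof of* Lemma 6.2. Give all arcs infinite capacity. Add an arc of capacity $p_u$ from a source to each $u\in B$, and one from each $u\notin B$ to a sink. Contract the strongly connected components, keeping parallel source and sink arcs. The resulting network is acyclic.

A *blocking flow* saturates some arc on every source-sink path. In an acyclic network of this size, one can be found in $O((m+n)\log n)$ time [19]. Let $f$ be its value, and let $R$ be the set of vertices of $B$ whose source arcs are unsaturated. Then $p(B\setminus R)\le f$. Since the flow is blocking, every vertex of $\mathrm{cl}(R)\setminus B$ has a saturated sink arc, so $p(\mathrm{cl}(R)\setminus B)\le f$.

A closed set $U$, together with the source, defines a cut of capacity $p(U\triangle B)$. Hence $f\le p(U\triangle B)$. ∎

*Proof of* Lemma 6.3. Fix $R$. For $T\supseteq R$, let $\pi(T)$ be the probability that $R$ reaches all of $T$ using sampled arcs inside $T$. Then

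$$\Pr[\mathrm{cl}(R)=T]=\pi(T)\,e^{-c(T)/\tau}.$$

Define $\pi'(T)$ in the same way, with $2\tau$ in place of $\tau$. Since $1-e^{-y/2}\ge\frac12(1-e^{-y})$ for $y\ge0$, the second sample can be generated from the first by keeping each arc independently with probability at least $1/2$. Reachability of $T$ is witnessed by a forest with $|T\setminus R|$ arcs. Hence $\pi'(T)\ge2^{-|T\setminus R|}\pi(T)$.

Let $X_R=\exp\big(c(\mathrm{cl}(R))/(2\tau)-|\mathrm{cl}(R)\setminus R|\big)$. Then

$$\mathbb E[X_R]=\sum_{T\supseteq R}\pi(T)\,e^{-|T\setminus R|}e^{-c(T)/(2\tau)}\le\sum_{T\supseteq R}\pi'(T)\,e^{-c(T)/(2\tau)}=1,$$

because the terms of the last sum give the distribution of $\mathrm{cl}(R)$ in the second sample. Consequently

$$\mathbb E\sum_{R\subseteq B}e^{-p(B\setminus R)}X_R\le\prod_{u\in B}(1+e^{-p_u})\le e^Z.$$

By Markov's inequality, with probability at least $1-e^{-2}$ every term of this sum is at most $e^{Z+2}$. Taking logarithms proves the lemma. ∎

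*Proof of* Theorem 6.4. There are $O(\log n)$ values of $\sigma$, so the running time follows from Lemma 6.2.

*Choice of $\sigma$.* Let $\xi_u=|b_u-\lambda_u|$, and let $H_j$ be the average of the $j$ largest values $\xi_u$. Hardy's inequality [20] states that $\sum_j\big(\frac1j\sum_{i\le j}y_i\big)^2\le4\sum_iy_i^2$ for nonnegative $y_i$. So $\sum_jH_j^2\le4\epsilon^2$.

Let $\sigma_j$ be the smallest value tried by the algorithm that is at least $H_j+\epsilon/j$. Since $H_j+\epsilon/j\in[\epsilon/n,2\epsilon]$, this value exists and is at most $2(H_j+\epsilon/j)$. The sequence $\sigma_j$ is nonincreasing, and

$$\Big(\sum_j\sigma_j^2\Big)^{1/2}\le2\big(2+\pi/\sqrt6\big)\epsilon\le7\epsilon.$$

For a threshold $t\le b_{\max}$, put $U=U_t$ and $N=|U\cup B|\ge1$. We analyze the iteration with $\sigma=\sigma_N$. Let $P=p(U\triangle B)$ and $Z=\sum_{u\in B}e^{-p_u}$. All these quantities are functions of $t$.

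*Most thresholds are good.* Number the vertices $1,\dots,n$ in nonincreasing order of $\max\{b_u,\lambda_u\}$. If vertex $j$ lies in $U\cup B$, then $N\ge j$ and so $\sigma\le\sigma_j$. It lies in $U\triangle B$ only when $t\in J_j$. Integrating over $t\le b_{\max}$ gives

$$\int\sigma P\,dt\le\sum_j\big(\sigma_j\xi_j+\xi_j^2/2\big)\le7.5\,\epsilon^2,$$

$$\int\sigma Z\,dt\le\sum_j\int_{-\infty}^{b_j}\sigma_j\,e^{-1-(b_j-t)/\sigma_j}\,dt=\frac1e\sum_j\sigma_j^2\le18.5\,\epsilon^2.$$

So $\mathbb E_t[\sigma(P+Z)]\le26\epsilon^2/(208\epsilon)=\epsilon/8$. With probability at least $1/2$ we therefore have $\sigma(P+Z)\le\epsilon/4$. Fix such a $t$.

*A good threshold gives a dense set.* Since $\sigma\ge\epsilon/N$, we have $P\le N/4$. All weights $p_u$ are at least 1, so $|B|\ge N-P\ge3N/4$ and $P\le|B|/3$. By the equality in (3.2),

$$c(U)\le NH_N\le N\sigma\le\tau.$$

Thus $U$ is closed in the sample with probability $e^{-c(U)/\tau}\ge e^{-1}$. With probability at least $e^{-1}-e^{-2}$, it is closed and the conclusion of Lemma 6.3 also holds. Assume both, and let $T=\mathrm{cl}(R)$ be the recorded set.

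Lemma 6.2 gives $p(B\setminus R)\le P$ and $p(T\setminus B)\le P$. Hence $|T\setminus R|\le2P$ and $|T|\ge|B|-P\ge\frac23|B|>0$. By Lemma 6.3 and $\sigma\le2\epsilon$,

$$\frac{c(T)}{|T|}\le6\sigma(3P+Z+2)\le28.5\,\epsilon.$$

Also $b(T)\ge t|T|-\sigma\,p(T\setminus B)\ge t|T|-\epsilon/4$. By (3.1), $\rho(T)\ge t-29\epsilon$. The same identity shows that $b_{\max}\ge\lambda^*$, so $\rho(T)\ge\lambda^*-237\epsilon$.

One run succeeds with probability at least $\frac12(e^{-1}-e^{-2})>1/9$. Six runs all fail with probability at most $(8/9)^6<1/2$. ∎
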